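# A filtered stochastic subgradient method with on-line stepsizes and fourth-power summable errors for weakly convex problems

Claude

*Autonomous unpublished manuscript*

A stochastic subgradient method for minimizing a weakly convex function bounded from below is described. It filters one noisy subgradient per iteration. Its stepsize and filter gain follow a running estimate of the recent decrease of the objective. The noise needs only a finite variance, but upper bounds on this variance and on the curvature and nonsmoothness of the objective must be known. We prove that the gradients of the Moreau envelope at the iterates are fourth-power summable with probability 1. The expected number of iterates of the whole infinite run that are not $\varepsilon$-stationary is $O(\varepsilon^{-4})$, for all $\varepsilon$ at once. This is the optimal order for finding a single such point. For the classical method with predetermined or nonincreasing stepsizes, no power of the gradients need be summable, even for smooth objectives in the plane. Rates under a global Łojasiewicz inequality are derived. A variant that needs no problem constants is given for bounded subgradient estimates and Lipschitz objectives obeying the chain rule on segments.

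## 1. Introduction

We consider the problem

$$\text{minimize } F(x) \text{ over } x\in R^n, \tag{1}$$

where $F$ is weakly convex, possibly nonsmooth, and has a finite infimum $F^*$. The only information available at a point $x^k$ is a stochastic subgradient $\xi^k=g^k+r^k$, where $g^k\in\partial F(x^k)$ and $r^k$ is a centred noise. The classical method for (1) is

$$x^{k+1}=x^k-\tau_k\xi^k,\qquad k=0,1,\dots \tag{2}$$

Let $\Delta=F(x^0)-F^*$. If $\nabla F$ is $L$-Lipschitz and there is no noise, the choice $\tau_k=1/L$ gives

$$\sum_{k=0}^\infty|\nabla F(x^k)|^2\le 2L\Delta. \tag{3}$$

This inequality concerns all iterates and involves no horizon. It shows that the method never lingers where the gradient is large, however late it arrives there. Under noise the stepsizes must become small, and this property is lost: a method that has slowed down on a plateau crawls through the steep region behind it.

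To cure such slow progress, Syski [20] combined a subgradient filter with on-line rules for the stepsize and the filter gain, continuing [15], [18]. He proved convergence with probability 1 and observed a large gain on Rosenbrock's valley. He also showed that in the smooth case his stepsizes become harmonic, and concluded that the rules do not improve the rate of convergence. The advantage of on-line control thus remained an empirical observation.

We prove that a rule of this kind restores (3). Let $\varepsilon_k$ be the norm of the gradient of the Moreau envelope of $F$ at $x^k$. Under assumptions (H1)–(H4) of Section 2 our method satisfies

$$\sum_{k=0}^\infty E\min\left\{\frac{\varepsilon_k^2}{\sqrt{\rho L}},\ \frac{\varepsilon_k^4}{\rho s^2}\right\}\le C\Delta_0. \tag{4}$$

Here $\rho$ bounds the negative curvature, $L$ bounds the positive curvature, and $s$ bounds the noise plus the nonsmoothness. These three bounds are given to the method. The constant $C$ is absolute, and $\Delta_0$ equals $\Delta$ plus a term depending on the initialization. We know of no earlier bound of this type for a method drawing a bounded number of samples per step, even for smooth $F$.

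The existing complexity theory concerns the search for one good point.

- For Lipschitz $F$, Davis and Drusvyatskiy [8] showed that a random iterate of (2), with a stepsize tuned to the horizon, is $\varepsilon$-stationary in the mean after $O(\rho s^2\Delta\varepsilon^{-4})$ steps. The same order in $\varepsilon$ holds with a filter [14]. It cannot be improved even for smooth $F$ [2].
- For smooth $F$ with $\rho\ll L$, nested proximal schemes give the accelerated order $\sqrt{\rho L}\,\Delta\varepsilon^{-2}$ without noise [6], and the order $\rho s^2\Delta\varepsilon^{-4}$ for the noise term [1], up to logarithms.
- Adaptive sampling and stochastic trust region methods [4], [5] increase the sample size to control the relative error. The test in [5] involves the unknown gradient norm, and [4] bounds a first hitting time.
- Recent adaptive methods include restart schemes [10], adaptation to an unknown weak convexity modulus [22], and descendants [3], [25] of the rules in [15], [20].

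Inequality (4) gives the orders in the first two items in a single loop, for all accuracies simultaneously, and as a bound on the total number of bad iterates. On-line control is needed for this. We show that (2) has no such property with predetermined stepsizes, or with nonincreasing ones such as those of [12], [21].

Section 2 presents the method and Section 3 analyses its stepsizes. Inequality (4) is proved in Section 4. Section 5 contains rates under a Łojasiewicz inequality and the comparison with classical stepsizes. Section 6 treats constraints, unknown constants and objectives that are not weakly convex.

The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to the Euclidean structure, and "w.p.1" means "with probability 1". The letter $C$ denotes absolute constants, independent in particular of $n$.

## 2. The algorithm and assumptions

The method is given numbers $L\ge\rho>0$ and $s>0$, from which we form

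$$\lambda=\frac1{4\rho},\qquad \bar\theta=\frac14\sqrt{\frac\rho L},\qquad b=2000\,\lambda s^2 .$$

Starting from $y^0\in R^n$, $p^0=0$ and any $W_0>0$, it computes for $k=0,1,\dots$

$$\theta_k=\min\{\bar\theta,\ W_k/b\}, \tag{5}$$

$$x^k=y^k-\lambda\theta_kp^k, \tag{6}$$

draws one stochastic subgradient $\xi^k$ at $x^k$, and sets

$$d^k=p^k+\theta_k\xi^k,\qquad p^{k+1}=(1-\theta_k)d^k,\qquad y^{k+1}=y^k-\lambda\theta_kd^k, \tag{7}$$

$$D_k=\lambda\theta_k\big(|d^k|^2+\theta_k|\xi^k|^2\big),\qquad W_{k+1}=(1-\theta_k/20)W_k+D_k. \tag{8}$$

Thus $d^k$ is an aggregate subgradient, $\theta_k$ is the filter gain and $\lambda\theta_k$ is the stepsize. The quantity $D_k$ measures the decrease of the objective that can be credited to iteration $k$, and $W_k$ accumulates these credits with forgetting.

REMARK 1. As long as $\theta_k,\theta_{k+1}<\bar\theta$, formulae (5) and (8) read

$$\theta_{k+1}=\theta_k\left[1-\frac{\theta_k}{20}+\frac{|d^k|^2+\theta_k|\xi^k|^2}{2000s^2}\right].$$

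Apart from safeguards, the rule of [20] is $\tau_k=\tau_{k-1}\exp(-\alpha u_k-\delta\tau_{k-1})$, where $u_k$ estimates the last change of $F$. We keep its multiplicative form and its forcing term, and change two things. First, $u_k$ is proportional to the stepsize, whereas our main growth term is not, so a small stepsize can recover quickly. Second, the memory $1/\theta_k$ of our filter grows when the stepsize falls, whereas in [20] it vanishes. A related memory rule was proposed as a heuristic in [19]. Filter gains proportional to the stepsize are also used in [17].

REMARK 2. With $z^k=y^k-\lambda p^k$, formulae (6) and (7) become

$$x^k=(1-\theta_k)y^k+\theta_kz^k,\qquad z^{k+1}=z^k-\lambda\theta_k\xi^k,\qquad y^{k+1}=(1-\theta_k)y^k+\theta_kz^{k+1}. \tag{9}$$

This is the three-sequence scheme of Lan [13] for convex problems. The new elements are the rule (5), (8) and its analysis.

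Let $\mathcal F_k$ be the $\sigma$-field of the history before $\xi^k$ is drawn, and let $E_k$ be the corresponding conditional expectation. We assume the following.

(H1) $F^*=\inf F>-\infty$.

(H2) $F+\frac\rho2|\cdot|^2$ is convex. Hence for all $x,y$ and $g\in\partial F(x)$,
$$F(y)\ge F(x)+\langle g,y-x\rangle-\tfrac\rho2|y-x|^2.$$

(H3) There is $M\ge0$ such that for all $x,y$ and $g\in\partial F(x)$,
$$F(y)\le F(x)+\langle g,y-x\rangle+\tfrac L2|y-x|^2+M|y-x|.$$

(H4) $\xi^k=g^k+r^k$, where $g^k\in\partial F(x^k)$ is $\mathcal F_k$-measurable, $E_kr^k=0$, $E_k|r^k|^2\le\sigma^2$, and $M+\sigma\le s$.

REMARK 3. Condition (H3) holds with $M=2G$ and $L=\rho$ if $F$ is $G$-Lipschitz. It holds with $M=0$ if $\nabla F$ is $L$-Lipschitz, and it also covers sums of functions of these two kinds. Unlike [20], we need no exponential moments, no compact set with restarts and no condition on the critical values. On the other hand, (H2) and (H3) are global.

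Stationarity is measured as in [8]. Let $\hat x$ be the unique minimizer of $F(u)+\frac1{2\lambda}|u-x|^2$ over $u$, and let $F_\lambda(x)$ be the minimum. Put

$$\varepsilon(x)=|x-\hat x|/\lambda=|\nabla F_\lambda(x)|,\qquad \Gamma(x)=F(x)-F_\lambda(x).$$

Since $(x-\hat x)/\lambda\in\partial F(\hat x)$, the point $x$ lies within $\lambda\varepsilon(x)$ of a point having a subgradient of norm $\varepsilon(x)$. If $\nabla F$ is $L$-Lipschitz, then $|\nabla F(x)|\le(1+\lambda L)\varepsilon(x)$. We write $\varepsilon_k=\varepsilon(x^k)$ and

$$\Delta_0=\Delta+W_0+\Gamma(x^0)^2/W_0 .$$

REMARK 4. By (H1) and (H2), $\Gamma(x^0)\le\min\{\Delta,\ |g^0|^2/(6\rho)\}$. Hence $\Delta_0\le3\Delta$ for every $W_0$ between $\Gamma(x^0)^2/\Delta$ and $\Delta$. If $F$ is $G$-Lipschitz, the choice $W_0=G^2/\rho$ gives $\Delta_0\le\Delta+2G^2/\rho$ without any knowledge of $\Delta$.

## 3. Properties of stepsizes

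Assumptions (H1)–(H4) are in force throughout this section. We shall show that $W_k$ stays large enough compared with the error

$$U_k=\Gamma(y^k)+\frac1{2\lambda}|z^k-\hat y^k|^2,$$

which the method cannot observe.

The change of variable $x\to x/\sqrt\lambda$ multiplies $\rho$ and $L$ by $\lambda$. It multiplies subgradients, $M$, $\sigma$, $s$ and $\varepsilon$ by $\sqrt\lambda$, and it leaves $\Gamma,U_k,W_k,D_k,\theta_k,b$ unchanged. In Lemmas 1–5 and 7 we therefore take $\lambda=1$ and $\rho=1/4$. We omit the index $k$, mark the index $k+1$ by a prime, and put $\omega=|r|+M$. Then

$$\theta\le\tfrac14,\qquad L\theta^2\le\tfrac12,\qquad E_k\omega^2\le s^2,\qquad s^2\theta\le W/2000, \tag{10}$$

$$p=y-z,\qquad d=y-z',\qquad |p|^2\le2|d|^2+2\theta^2|\xi|^2. \tag{11}$$

LEMMA 1. *The map $w\mapsto\hat w$ is $\frac43$-Lipschitz, and $\Gamma(w)\ge\frac38|w-\hat w|^2$ for all $w$. Moreover $|p|^2\le11U$ and $\varepsilon(x)^2\le8U$.*

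Proof: For two points $w_1,w_2$ put $v=\hat w_1-\hat w_2$. Adding the inequalities (H2) for the subgradients $w_i-\hat w_i$ gives $\langle w_1-w_2-v,v\rangle\ge-\frac14|v|^2$. This proves the first assertion. The second holds because $F+\frac12|\cdot-w|^2$ is strongly convex with modulus $\frac34$.

Consequently $y$ and $z$, and with them $x$, lie within $t=(8U/3)^{1/2}$ of $\hat y$. Thus $|p|\le2t$ and $|x-\hat x|\le t+\frac43\theta|p|\le\frac53t$. Squaring gives the last two assertions. ■

LEMMA 2. *For every $u\in R^n$,*

$$\begin{aligned}F(y')+\tfrac12|z'-u|^2\le{}&F(y)+\tfrac12|z-u|^2-\theta[F(y)-F(u)]+\tfrac\theta8\big(|y-u|^2+\theta|z-u|^2\big)\\&-\theta\langle r,z-u\rangle+\theta^2\big(\omega|\xi|-\tfrac14|\xi|^2\big).\end{aligned} \tag{12}$$

Proof: Apply (H3) to $y'=x-\theta^2\xi$. Bound $F(x)$ by (H2), once at $y$ with weight $1-\theta$ and once at $u$ with weight $\theta$. Since $y'-(1-\theta)y-\theta u=\theta(z'-u)$, we obtain

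$$\begin{aligned}F(y')\le{}&(1-\theta)F(y)+\theta F(u)+\theta\langle g,z'-u\rangle\\&+\tfrac18\big[(1-\theta)|x-y|^2+\theta|x-u|^2\big]+\tfrac12L\theta^4|\xi|^2+M\theta^2|\xi|.\end{aligned}$$

By (9), the square bracket equals $\theta[(1-\theta)|y-u|^2+\theta|z-u|^2]$. Furthermore,

$$\theta\langle g,z'-u\rangle=\theta\langle\xi,z'-u\rangle-\theta\langle r,z-u\rangle+\theta^2\langle r,\xi\rangle, \tag{13}$$

$$\theta\langle\xi,z'-u\rangle=\tfrac12|z-u|^2-\tfrac12|z'-u|^2-\tfrac12\theta^2|\xi|^2 .$$

Substituting these identities and using $L\theta^2\le\frac12$ gives (12). ■

The choice $u=y$ shows that the credits in (8) are covered by a true decrease. Define

$$H=F(y)-F^*+\tfrac12|p|^2+W/20 .$$

LEMMA 3. $\;E_kH'\le H-\frac1{20}E_kD-\frac3{2000}\theta W$.

Proof: By (11), inequality (12) with $u=y$ reads

$$F(y')+\tfrac12|d|^2\le F(y)+\tfrac12|p|^2+\tfrac18\theta^2|p|^2+\theta\langle r,p\rangle+\theta^2\big(\omega|\xi|-\tfrac14|\xi|^2\big).$$

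From (7), (10) and (11) we have

$$\tfrac12|p'|^2\le\tfrac12|d|^2-\tfrac78\theta|d|^2,\qquad \tfrac18\theta^2|p|^2\le\tfrac1{16}\theta|d|^2+\tfrac1{64}\theta^2|\xi|^2 .$$

Also $\omega|\xi|\le2\omega^2+\frac18|\xi|^2$. Therefore

$$F(y')+\tfrac12|p'|^2\le F(y)+\tfrac12|p|^2-\tfrac1{10}D+\theta\langle r,p\rangle+2\theta^2\omega^2 .$$

By (10), the last two terms have conditional expectation at most $\theta W/1000$. It remains to add $W'/20=W/20-\theta W/400+D/20$. ■

The choice $u=\hat y$ shows that the error contracts, up to terms which also feed $W$.

LEMMA 4. $\;U'\le(1-\theta/6)U-\theta\langle r,z-\hat y\rangle+14\theta|d|^2+\theta^2\omega|\xi|$.

Proof: Put $u=\hat y$ and $e=|y-u|$, and let $u'$ be the proximal point of $y'$. Since $F(y)-F(u)=\Gamma(y)+\frac12e^2$, inequality (12) gives

$$U'\le U+R-\theta\big[\Gamma(y)+\tfrac38e^2-\tfrac1{32}|z-u|^2\big]-\theta\langle r,z-u\rangle+\theta^2\big(\omega|\xi|-\tfrac14|\xi|^2\big), \tag{14}$$

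where

$$R=F_\lambda(y)-F_\lambda(y')+\tfrac12|z'-u'|^2-\tfrac12|z'-u|^2 .$$

Let $v=u'-u$. By Lemma 1, $|v|\le\frac43\theta|d|$. Using $u'$ as a trial point in the definition of $F_\lambda(y)$, we get

$$F_\lambda(y)-F_\lambda(y')\le\tfrac12|y-u'|^2-\tfrac12|y'-u'|^2\le\theta(e+|v|)|d| .$$

Since $|z'-u|\le e+|d|$, the other two terms of $R$ add up to at most $(e+|d|)|v|+\frac12|v|^2$. Hence

$$R\le\tfrac73\theta e|d|+\tfrac{17}9\theta|d|^2\le\tfrac18\theta e^2+13\theta|d|^2 .$$

Next, $|z-u|^2\le2e^2+2|p|^2$ and (11) give

$$\tfrac14e^2\ge\tfrac18|z-u|^2-\tfrac12|d|^2-\tfrac12\theta^2|\xi|^2 .$$

Insert the last two estimates into (14). The assertion follows because $\Gamma(y)+\frac3{32}|z-u|^2\ge U/6$ and $\frac12\theta^3\le\frac14\theta^2$. ■

The next lemma is the central step. It bounds the square of the error using only second moments of the noise, because a large noise raises $W$ together with $U$.

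LEMMA 5. $\;E_k\dfrac{U'^2}{W'}\le\Big(1-\dfrac\theta7\Big)\dfrac{U^2}W+196\,E_kD+\dfrac{\theta W}{900}$.

Proof: Let $A=(1-\theta/6)U-\theta\langle r,z-\hat y\rangle$. By Lemma 4 and (8),

$$0\le U'\le A+(\sqrt\theta|d|)(14\sqrt\theta|d|)+(\theta|\xi|)(\theta\omega),$$

$$W'=(1-\theta/20)W+(\sqrt\theta|d|)^2+(\theta|\xi|)^2 .$$

The Cauchy–Schwarz inequality therefore yields

$$\frac{U'^2}{W'}\le\frac{A^2}{(1-\theta/20)W}+196\,\theta|d|^2+\theta^2\omega^2 .$$

The vector $z-\hat y$ is $\mathcal F_k$-measurable and $|z-\hat y|^2\le2U$. Thus $E_kA^2\le(1-\theta/6)^2U^2+2\theta^2s^2U$. We have $(1-\theta/6)^2/(1-\theta/20)\le1-\theta/6$, and by (10)

$$\frac{2\theta^2s^2U}{(1-\theta/20)W}\le\frac{2\theta U}{1900}\le\frac\theta{1900}\Big(\frac{U^2}W+W\Big),\qquad \theta^2E_k\omega^2\le\frac{\theta W}{2000}.$$

Adding these estimates completes the proof. ■

Finally, the rule cannot reduce the stepsizes faster than harmonically.

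LEMMA 6. $\;\theta_k\ge19/(k+k_0)$, *where* $k_0=19/\theta_0$.

Proof: By (5) and (8), $\theta_{k+1}\ge(1-\theta_k/20)\theta_k$. Hence $1/\theta_{k+1}\le1/\theta_k+1/19$. ■

## 4. Convergence

We combine the preceding estimates in the Lyapunov function

$$V_k=H_k+\frac{U_k^2}{4000\,W_k}.$$

LEMMA 7. *One has $V_0\le\Delta_0$, and for all $k\ge0$*

$$E_kV_{k+1}\le V_k-\frac{E_kD_k+\theta_kW_k}{1000}-\frac{\theta_kU_k^2}{28000\,W_k}. \tag{15}$$

Proof: Since $z^0=y^0=x^0$, Lemma 1 gives $U_0\le\frac73\Gamma(x^0)$, which proves the first assertion. For the second, divide the inequality of Lemma 5 by 4000 and add it to that of Lemma 3. The term $E_kD_k$ is finite w.p.1 by (H4). ■

THEOREM 1. *Assume* (H1)–(H4). *Then the method* (5)–(8) *satisfies*

$$\sum_{k=0}^\infty E\min\left\{\frac{\varepsilon_k^2}{\sqrt{\rho L}},\ \frac{\varepsilon_k^4}{\rho s^2}\right\}\le C\Delta_0 .$$

*Moreover, w.p.1 the series $\sum\varepsilon_k^4$ and the sequence $\{F(y^k)\}$ converge, $x^k-y^k\to0$, and every accumulation point $x^*$ of $\{x^k\}$ satisfies $0\in\partial F(x^*)$.*

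Proof: Put $Y_k=\theta_k(W_k+U_k^2/W_k)$. Taking expectations in (15) and summing gives $\sum EY_k\le28000\,\Delta_0$. Considering the two cases in (5), we find

$$Y_k\ge\min\{2\bar\theta U_k,\ U_k^2/b\},\qquad Y_k\ge\min\{\bar\theta W_k,\ W_k^2/b\}. \tag{16}$$

In the original units, Lemma 1 states that $U_k\ge\varepsilon_k^2/(32\rho)$. Inserting this and the values of $\bar\theta$ and $b$ into (16) proves the inequality.

The series $\sum Y_k$ converges w.p.1. Hence $U_k\to0$ and $W_k\to0$ by (16), and $p^k\to0$ and $\varepsilon_k\to0$ by Lemma 1. For large $k$ the minimum in the theorem is therefore attained by its second term, so $\sum\varepsilon_k^4<\infty$. Also $x^k-y^k\to0$ by (6).

By Lemma 3, $\{H_k\}$ is a nonnegative supermartingale. It converges w.p.1, and so does $\{F(y^k)\}$. Finally, $\varepsilon(\cdot)$ is continuous and vanishes only at stationary points. ■

COROLLARY 1. *Assume* (H1)–(H4). *For every $\varepsilon>0$,*

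$$E\,\#\{k\ge0:\ \varepsilon_k\ge\varepsilon\}\le C\Delta_0\left(\frac{\sqrt{\rho L}}{\varepsilon^2}+\frac{\rho s^2}{\varepsilon^4}\right),$$

*and for every $K\ge1$,*

$$\frac1K\sum_{k<K}E\varepsilon_k\le C\left[\Big(\frac{\sqrt{\rho L}\,\Delta_0}K\Big)^{1/2}+\Big(\frac{\rho s^2\Delta_0}K\Big)^{1/4}\right].$$

*If $F$ is $G$-Lipschitz, $L=\rho$ and $s\ge G$, then $\sum_kE\varepsilon_k^4\le C\rho s^2\Delta_0$.*

Proof: Let $m_k$ be the minimum in Theorem 1. It increases with $\varepsilon_k$, which gives the first bound. The second follows from $\varepsilon_k\le(\sqrt{\rho L}\,m_k)^{1/2}+(\rho s^2m_k)^{1/4}$ and Jensen's inequality. In the last case $\varepsilon_k\le G\le s$, so $m_k=\varepsilon_k^4/(\rho s^2)$. ■

REMARK 5. The exponent 4 is optimal. Consider, in all dimensions, the problems with $L$-Lipschitz gradient, initial gap at most $\Delta$ and noise variance at most $\sigma^2$. By [2], for all sufficiently small $\varepsilon$, every randomized method needs at least $c\,\Delta L\sigma^2\varepsilon^{-4}$ samples in the worst case to reach $E|\nabla F|\le\varepsilon$, where $c>0$ is absolute. A uniform bound on $\sum E|\nabla F(x^k)|^q$ with $1\le q<4$ would let a random iterate do this with $O(\varepsilon^{-q})$ samples, so no such bound exists. For $\rho=L$, $s=\sigma$ and $W_0=\Delta$, Corollary 1 matches the lower bound up to an absolute factor.

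## 5. Some asymptotic properties

Inequality (15) holds at every iteration, so the method exploits the geometry of $F$ without being told about it. Consider the following Łojasiewicz condition.

(H5) There are $\kappa>0$ and $\beta\in(0,1]$ such that $F(x)-F^*\le\kappa(|g|^2+|g|^{2\beta})$ for all $x$ and $g\in\partial F(x)$.

The method uses neither $\kappa$ nor $\beta$.

THEOREM 2. *Assume* (H1)–(H5). *Then $EF(y^k)-F^*=O(k^{-\beta/(2-\beta)})$. If $\beta=1$, then*

$$\limsup_{k\to\infty}k\,[EF(y^k)-F^*]\le C(1+\kappa\rho)^2s^2/\rho. \tag{17}$$

*If $\beta>\frac12$, then $E\sum_k|y^{k+1}-y^k|<\infty$, and $\{y^k\}$ converges w.p.1 to a minimizer of $F$.*

Proof: We work in the original units. By (16), both $U_k$ and $W_k$ are at most $T_k=\sqrt{bY_k}+Y_k/\bar\theta$. By Lemma 1,

$$F(y^k)-F(\hat y^k)\le\tfrac73U_k,\qquad \lambda|p^k|^2\le11U_k,\qquad \varepsilon(y^k)^2\le11\rho U_k .$$

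Applying (H5) at $\hat y^k$, we obtain

$$H_k\le(9+11\kappa\rho)T_k+\kappa(11\rho T_k)^\beta .$$

Let $a_k=EY_k$ and $v_k=EV_k$. Since $a_k\to0$, we have $ET_k\le2\sqrt{ba_k}$ for large $k$. Jensen's inequality then gives a constant $B$ such that $EH_k\le Ba_k^{\beta/2}$ for large $k$. For $\beta=1$ one may take $B=2(9+22\kappa\rho)\sqrt b$.

Put $j=k+k_0$. By (15) and Lemma 6,

$$v_k-v_{k+1}\ge\max\left\{\frac{a_k}{28000},\ \frac{19}{7j}(v_k-EH_k)\right\}.$$

For large $k$, either $EH_k\le v_k/2$ or $a_k\ge(v_k/2B)^{2/\beta}$. In both cases $v_{k+1}\le(1-\frac4{3j})v_k$, provided that

$$v_k\ge t_k:=\big[40000\,(2B)^{2/\beta}/j\big]^{\beta/(2-\beta)} .$$

We have $t_{k+1}\ge(1-1/j)t_k$ and $v_{k+1}\le v_k$. So if $v_k/t_k\ge1$, the next ratio is at most $(1-\frac1{3j})v_k/t_k$. Otherwise the next ratio is at most $(1-1/j)^{-1}$. It follows that $\limsup v_k/t_k\le1$. Since $EF(y^k)-F^*\le v_k$, the first two assertions are proved.

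For the last one, note that $|y^{k+1}-y^k|\le(\lambda\theta_kD_k)^{1/2}$ and $b\theta_k^2\le\theta_kW_k$. By (15), $\sum_{k\ge K}E(D_k+b\theta_k^2)\le1000\,v_K$. Hölder's inequality gives

$$\sum_{K\le k<2K}E|y^{k+1}-y^k|=O\big(K^{1/4}v_K^{3/4}\big).$$

For $\beta>\frac12$ this is a negative power of $K$, and we may sum over $K=1,2,4,\dots$. Thus $\{y^k\}$ converges w.p.1. Its limit is a minimizer by the first assertion and Fatou's lemma. ■

REMARK 6. For smooth objectives, the exponent $\beta/(2-\beta)$ is obtained in [11] with stepsizes that depend on the Łojasiewicz constants. For a smooth $\nu$-strongly convex $F$ and $\rho=L$, the bound (17) is of order $Ls^2/\nu^2$. This is the order found in [20] for the best value of the forcing coefficient, which depends on $\nu$. Here $\nu$ is not needed, and (17) also covers nonsmooth objectives and unbounded noise.

We now show that classical stepsizes cannot give Theorem 1, whatever exponent is put in place of 4.

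THEOREM 3. *Let $\{\bar\tau_k\}$ be a positive nonincreasing sequence tending to zero. There is a function $F$ on $R^2$, bounded from below, with a bounded 1-Lipschitz gradient, which has the following property. Let $x^0=0$, $\xi^k=\nabla F(x^k)+(0,\pm1)$, $\tau_k\ge0$, and let either*

(a) $x^{k+1}=x^k-\tau_kd^k$, *where $d^k\in\operatorname{conv}\{0,\xi^0,\dots,\xi^k\}$ and $\sup_k\tau_k/\bar\tau_k<\infty$, or*

(b) $x^{k+1}=x^k-\tau_k\xi^k$, *where $\{\tau_k\}$ is nonincreasing.*

*Then $\sum_k|\nabla F(x^k)|^q=\infty$ for every $1\le q<\infty$ and every sequence of signs.*

Proof: Put $t_k=\max\{\bar\tau_k,1/\ln(k+2)\}$. For $i\ge1$ choose $k_i$ with $t_{k_i}\le2^{-i^2}$, and let $c_i=1+i\sum_{k<k_i}t_k$. The function

$$\varphi(t)=\max\Big\{e^{-\max(t,0)},\ \sup_i\big(2^{-i}-|t-c_i|\big)\Big\}$$

is 1-Lipschitz, takes values in $(0,1]$ and is integrable on $[0,\infty)$. Define

$$F(x)=-\int_0^{x_1}\varphi(t)\,dt+\int_0^{x_2}\max\{-1,\min(t,1)\}\,dt .$$

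Suppose first that the directions are as in (a) and that $\tau_k\le Qt_k$ for some $Q$ and all $k$. Then $0\le x_1^{k+1}-x_1^k\le Qt_k$. If $\{x_1^k\}$ is bounded, then $\varphi(x_1^k)$ stays away from zero and the series diverges.

Otherwise $x_1^k\to\infty$. For $i\ge Q$ we have $x_1^{k_i}\le c_i-1$. The interval $|t-c_i|\le2^{-i-1}$ is therefore crossed with steps not exceeding $Q2^{-i^2}$. It contains at least $2^{i^2-i}/Q-1$ iterates, and at each of them $|\nabla F|\ge2^{-i-1}$. Their contribution to the series tends to infinity with $i$. This proves (a).

In case (b), suppose that the series converges. Then $\sum|x_2^k|^q<\infty$, and for large $k$

$$|x_2^{k+1}-x_2^k|=\tau_k|x_2^k\pm1|\ge\tau_k/2 .$$

Hence $\sum\tau_k^q<\infty$. By monotonicity, $\tau_k=O(k^{-1/q})=O(t_k)$. The first part of the proof now gives a contradiction. ■

REMARK 7. The stepsizes in Theorem 3 may depend on the observations in any way. Case (b) covers constant stepsizes and the rules of [12], [21]. Case (a) covers filtered methods whose stepsizes are asymptotically harmonic.

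Every predetermined sequence in (2) also fails for some $F$. If it tends to zero, apply (a) with a majorant of it. If it does not, use the last display of the proof.

In contrast, with independent fair signs these examples satisfy (H1)–(H4) with $\rho=L=s=1$. For our method, $\sum E|\nabla F(x^k)|^4$ is then finite by Theorem 1 and the boundedness of $\nabla F$.

## 6. Modifications of the method

Constraints cause no difficulty. Let $X$ be closed and convex, let $y^0\in X$, and let $\pi_X$ be the projection onto $X$. In (7) and (8) replace $\xi^k$ by

$$\tilde\xi^k=\big[z^k-\pi_X(z^k-\lambda\theta_k\xi^k)\big]/(\lambda\theta_k).$$

By (9), all points stay in $X$. For $u\in X$ we have $\langle\xi^k-\tilde\xi^k,z^{k+1}-u\rangle\le0$, so (13) holds as an inequality with $\tilde\xi$ in place of $\xi$. Lemma 2 is thus valid for $u\in X$, and only such $u$ are used. Theorems 1 and 2 remain true when $F^*$, $F_\lambda$, stationarity and (H5) refer to the sum of $F$ and the indicator function of $X$.

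If the estimates are bounded, we can dispense with weak convexity and with all knowledge of constants, at the price of losing the accelerated term in (4). From now on $\partial F$ is the Clarke subdifferential. We replace (H2)–(H4) by the following conditions.

(H6) $F$ is Lipschitz, and there is a Borel selection $g(x)\in\partial F(x)$ such that for all $x,v$
$$F(x+v)-F(x)=\int_0^1\langle g(x+tv),v\rangle\,dt .$$

(H7) Given the past and $x^k$, the mean of $\xi^k$ is $g(x^k)$. There is a number $G$, unknown to the method, such that $|g(x)|\le G$ for all $x$ and $|\xi^k|\le G$ w.p.1.

The identity in (H6) holds for every Borel selection if $F$ is weakly convex or semialgebraic [9].

Choose any $\lambda>0$ and $G_0>0$. Increasing $G$ if necessary, we assume that $G\ge G_0$. Set $d^0=0$ and $\theta_0=\frac14$, and iterate

$$y^{k+1}=y^k-\lambda\theta_kd^k,\qquad x^k=y^k+t_k(y^{k+1}-y^k),\qquad d^{k+1}=(1-\theta_k)d^k+\theta_k\xi^k, \tag{18}$$

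$$\theta_{k+1}=\theta_k\left(1-\frac{\theta_k}4+\frac{|d^k|^2}{16G_k^2}\right),\qquad G_{k+1}=\max\{G_k,|\xi^k|\}. \tag{19}$$

Each $t_k$ is uniform on $[0,1]$ and independent of the past. Sampling at a random point of the step is an idea from [23], [7]. Stationarity is now measured by

$$S(y)=\inf\Big\{\Big|\sum_i\pi_ig_i\Big|+\frac1\lambda\sum_i\pi_i|x_i-y|\Big\},$$

where the infimum is over all finite systems with $g_i\in\partial F(x_i)$, $\pi_i\ge0$ and $\sum\pi_i=1$. A similar measure appears in [24].

The function $S$ is $1/\lambda$-Lipschitz. Since $\partial F$ is bounded, convex-valued and upper semicontinuous, $S(y)=0$ only if $0\in\partial F(y)$. If $\nabla F$ is $L$-Lipschitz, then $|\nabla F(y)|\le\max\{1,\lambda L\}S(y)$.

THEOREM 4. *Assume* (H1), (H6) *and* (H7). *Then the method* (18), (19) *satisfies*

$$\sum_{k=0}^\infty E\,S(x^k)^4\le CG^2\big(\Delta/\lambda+G^2\big).$$

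*In particular, w.p.1 every accumulation point of $\{x^k\}$ is Clarke stationary.*

Proof: By scaling, take $\lambda=1$. We use primes as before, and $E_k$ now also averages over $t_k$. By induction, $|d^k|\le G_k$ and $0<\theta_k\le\frac14$. Put $W_k=16G_k^2\theta_k$ and $\eta_k=G_{k+1}^2-G_k^2$. By (19),

$$0\le W'-(1-\theta/4)W-\theta|d|^2\le4\eta. \tag{20}$$

By (H6) and (H7), $F(y')-F(y)=-\theta E_k\langle\xi,d\rangle$. Hence

$$E_k\big[F(y')+\tfrac12|d'|^2\big]=F(y)+\tfrac12|d|^2-\theta|d|^2+\tfrac12\theta^2E_k|\xi-d|^2 .$$

Here $\frac12\theta^2|\xi-d|^2\le2\theta^2G_{k+1}^2\le\frac18(\theta W+\eta)$. Adding (20) and summing over $k$ gives $\sum E\theta_kW_k\le8(\Delta+5G^2)$. With $B=G^2(\Delta+G^2)$, it follows that

$$\sum_kEW_k^2\le CB,\qquad G^2\sum_kE\theta_k^2G_{k+1}^2\le CB. \tag{21}$$

We next record a Hardy-type inequality. Let nonnegative adapted sequences satisfy $E_kZ_{k+1}\le(1-\theta_k/2)Z_k+\theta_kJ_k$. The coefficient $\theta'$ is $\mathcal F_k$-measurable, $\theta'\ge(1-\theta/4)\theta$, and $1-\theta/2\le(1-\theta/4)^2$. Thus $E_k(Z'/\theta')\le Z/\theta-\frac14Z+\frac{16}{15}J$, and so

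$$\sum_kEZ_k\le16Z_0+5\sum_kEJ_k. \tag{22}$$

Define probability measures $P_k,Q_k$. Let $P_0=Q_0$ be the unit mass at $y^0$, and put

$$P'=(1-\theta)P+\theta\delta_{x^k},\qquad Q'=(1-\theta)Q+\theta P .$$

The vector $w^k=d^k-\int g\,dP_k$ satisfies $|w^0|\le G$ and $w'=(1-\theta)w+\theta r$, where $r=\xi-g(x^k)$. Let $\sigma_k^2=E_k|r|^2$. Then $\sigma_k^2\le E_kG_{k+1}^2\le G^2$ and $|r|\le2G$. Expanding the fourth power and using $E_kr=0$, we get

$$\begin{aligned}E_k|w'|^4&\le(1-\theta)|w|^4+8\theta^2\sigma_k^2|w|^2+3\theta^4E_k|r|^4\\&\le(1-\theta/2)|w|^4+35\theta^3G^2\sigma_k^2 .\end{aligned}$$

By (21) and (22), $\sum E|w^k|^4\le CB$.

Now put

$$m_k=\int|x-y^k|\,dP_k,\qquad a_k=\Big|\int g\,dQ_k\Big|+\int|x-y^k|\,dQ_k,$$

so that $S(y^k)\le a_k$. The triangle inequality gives

$$m'\le(1-\theta)m+\theta|d|,\qquad a'\le(1-\theta)a+\theta(m+|w|+2|d|).$$

Hence $\chi=a+2m$ satisfies $\chi'\le(1-\theta/2)\chi+\theta(4|d|+|w|)$. By convexity of the square,

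$$\chi'^2\le(1-\theta/2)\chi^2+64\theta|d|^2+4\theta|w|^2 .$$

Together with (20), this shows by induction that $\chi_k^2\le64W_k+N_k$, where $N_0=G^2$ and $N'=(1-\theta/2)N+4\theta|w|^2$. By convexity again, $N'^2\le(1-\theta/2)N^2+32\theta|w|^4$. So (22) gives $\sum EN_k^2\le CB$.

Finally, $S(x^k)\le\chi_k+\theta_k|d^k|\le\chi_k+W_{k+1}^{1/2}$, and the inequality follows from (21). It implies that $S(x^k)\to0$ w.p.1, which proves the last assertion. ■

## 7. Conclusions

A subgradient filter and an on-line stepsize rule together give stochastic approximation a counterpart of the descent inequality (3), with the best possible exponent. Under (H1)–(H4), the whole run contains no more non-stationary iterates, in order of $\varepsilon$, than are needed in the worst case to find one stationary point. Predetermined and nonincreasing stepsizes in (2) cannot achieve this. The result gives a precise form to the advantage of on-line rules observed in [20].

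Our absolute constants are large and have not been optimized, and we report no numerical experiments. The accelerated bound (4) uses known upper bounds $\rho$, $L$ and $s$. Whether it can be obtained without them remains open.
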